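\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Zb}{\bar Z}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Compression of a second source via\\
non-sequential recursive pair substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Substitute recursively the most frequent pair of an ergodic source $\nu$, and
apply the same substitutions to a second ergodic source $\mu$ on the same finite
alphabet. Benedetto, Caglioti, Cristadoro and Degli Esposti observed that the
compression factor of $\mu$ seems to diverge whenever the relative entropy is
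finite. We prove that it does if $\mu$ has positive entropy, with no mixing
assumption, and that it can stay equal to $1$ if the entropy is zero. In the
first case, after $N$ substitutions the symbol covering a typical letter of
$\mu$ spells much more than $\log\log N$ letters, and this rate is optimal over
the whole class. The extremal examples also show that, for a general ergodic
$\nu$, the pair substitution estimate of the relative entropy need not converge
to the relative entropy.
\end{abstract}

\section{Introduction}

A natural way to compare two sources is to adapt a code to one of them and use
it on the other. In non-sequential recursive pair substitution (NSRPS)
\cite{ej,G} the code is built by replacing, again and again, the most frequent
pair of consecutive symbols with a new symbol. The procedure is also known as
Re-Pair \cite{lm} and as byte-pair encoding \cite{gage}, and under the last name
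it is used to tokenize text for language models \cite{shb}. There too the code is
learned on one source and used on others, sometimes with a large loss
\cite{petrov}.

In \cite{bcg} Benedetto, Caglioti and Gabrielli proved that $N$ such
substitutions shorten the training source $\nu$ by a factor
$\Zb_N^\nu\to\infty$. They deduced that the entropy of $\nu$ is the limit of
rescaled 1-conditional entropies. Quantitative bounds for the training text are
given in \cite{nr,gan,kv}. In \cite{rjr} a sequential variant is shown to work
well on fresh samples of the Markov source on which it was trained.

In \cite{bccd} Benedetto, Caglioti, Cristadoro and Degli Esposti applied the
substitutions chosen for $\nu$ to a second source $\mu$, in order to estimate the
relative entropy. They left open which constraints permit or prevent the
divergence of the corresponding factor $\Zb_N^\mu$. Their experiments suggested
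that finite relative entropy is enough. The arguments for one source do not
apply, because a short pair can be common in the transformed $\mu$ and yet so
rare in the transformed $\nu$ that it is never chosen.

In this paper we answer that question, for ergodic sources on a finite alphabet.
If $\mu$ has positive entropy and finite relative entropy with respect to $\nu$,
then $\Zb_N^\mu\to\infty$. More precisely, under these hypotheses, if a fraction
$\eta$ of the letters of $\mu$ is still covered by symbols of length at most
$\ell$, then
\[
\log N\le C\,\ell^3e^{CE(\ell)},
\]
where $E(\ell)=o(\ell)$ is the excess entropy of $\mu$ and $C=C(\mu,\nu,\eta)$.
The typical length is therefore much larger than $\log\log N$, and it is at least
of order $(\log N)^{1/3}$ if $\mu$ is Markov.

We complement this with examples. The conclusion fails for a five-state Markov
chain $\nu$ and a source $\mu$ of zero entropy. It also fails for the fair coin
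if we only ask for absolutely continuous marginals. The doubly logarithmic rate
cannot be improved in general, although $\Zb_N^\nu$ always grows at least like
$\log N$. Finally, the convergence theorem of \cite{bccd} needs a further
hypothesis if $\nu$ is a general ergodic source.

Section \ref{sec:def} fixes the notations and section \ref{sec:nsrps} collects
the properties of the most frequent pair strategy. In section \ref{sec:front} we
describe how a change of context propagates, in section \ref{sec:div} we prove
the main result, and in section \ref{sec:ex} we construct the examples.

\section{Definitions and notations}\label{sec:def}

Let $\A$ be an alphabet of $\sigma\ge2$ letters. A {\it source} is a stationary
ergodic measure on $\A^\Z$. We write $x_i^j=x_i\cdots x_j$, $|w|$ for the length
of a word and $\mu(w)$ for its probability. Logarithms are natural. We use the
following quantities.

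\begin{description}
\item[\it block entropy and entropy]
\[
H_k(\mu)=-\sum_{|w|=k}\mu(w)\log\mu(w),\qquad h(\mu)=\lim_k H_k(\mu)/k .
\]
\item[\it excess entropy] (see \cite{cf})
\[
E(k)=H_k(\mu)-k\,h(\mu).
\]
It is nonnegative, subadditive and $o(k)$, and it is bounded for Markov sources
of any order.
\item[\it $k$-conditional cross entropy]
\[
h_k(\mu\|\nu)=-\sum_{|w|=k,\ a\in\A}\mu(wa)\log\nu(a|w),\qquad
h_k(\mu)=h_k(\mu\|\mu).
\]
\item[\it cross entropy and relative entropy]
\begin{equation}\label{cross}
h(\mu\|\nu)=\limsup_{m\to\infty}\frac1m\sum_{|w|=m}\mu(w)\log\frac1{\nu(w)},
\qquad d(\mu\|\nu)=h(\mu\|\nu)-h(\mu).
\end{equation}
\end{description}
In \cite{bccd} the cross entropy is $\lim_kh_k(\mu\|\nu)$. When this limit exists
it agrees with (\ref{cross}), by Ces\`aro summation.

We need three standard facts \cite{shields}.
\begin{itemize}
\item {\it Entropy theorem}: $-\frac1k\log\mu(x_1^k)\to h(\mu)$, $\mu$-a.s.
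\item {\it Return times} \cite{ow}: the first return time of the word $x_1^k$ in
$x$ is $e^{kh(\mu)+o(k)}$, $\mu$-a.s.
\item {\it Entropy inequality}: for probabilities $P,Q$ on a finite set, with
$D(P\|Q)=\sum P\log(P/Q)$, and for every event $W$,
\begin{equation}\label{entineq}
P(W)\log\frac1{Q(W)}\le D(P\|Q)+\log2 .
\end{equation}
\end{itemize}

\section{Most frequent pair substitutions}\label{sec:nsrps}

Step $n$ of NSRPS replaces, from left to right, the occurrences of a pair
$a_nb_n$ with a new symbol $\alpha_n$. Every symbol {\it spells} a word of $\A$.
After $n$ steps a sequence $x$ is thus parsed into {\it tokens}, that is,
occurrences of symbols. The integer $i$ is a {\it cut} if $x_i$ and $x_{i+1}$ lie
in different tokens. A step can only delete cuts. The training sources that we
consider are not periodic, so runs of equal tokens are a.s.\ finite and the steps
with $a_n=b_n$ are well defined.

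We denote by $\mu_N$ the source of the symbols obtained from $\mu$ after $N$
steps, by $\Lambda_N$ the length of the token containing $x_1$, and by
$\Zb_N^\mu$ the inverse of the contraction rate:
\begin{equation}\label{Zdef}
1/\Zb_N^\mu=\mu\{0\text{ is a cut after $N$ steps}\}
=\int\Lambda_N^{-1}\,d\mu .
\end{equation}
By Theorem 3.1 of \cite{bcg},
\begin{equation}\label{scaling}
h(\mu_N)=\Zb_N^\mu\,h(\mu).
\end{equation}

The pairs are chosen by looking at $\nu$. The {\it frequency} of a pair at a given
moment is the $\nu$-probability that $0$ is a cut flanked by that pair. Let $f_n$
be the largest frequency just before step $n$, and let $\rho_n$ be the
$\nu$-probability that step $n$ deletes the cut $0$. The {\it standard strategy}
chooses a most frequent pair, with ties broken arbitrarily. Our results hold
whether or not overlapping occurrences of a pair $aa$ are counted in making this
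choice. With both conventions
\begin{equation}\label{greedy}
f_n/2\le\rho_n\le f_n,
\end{equation}
because a run of $k$ equal tokens has $k-1$ inner cuts and loses
$\lfloor k/2\rfloor$ of them. From now on we use the standard strategy for $\nu$.

The first lemma is known; see Lemma 2 of \cite{bm}.

\begin{lem}[Restriction]\label{restr}
If $i<j$ are cuts of $x$ after $n$ steps, then the first $n$ steps act between
them as they act on the isolated word $x_{i+1}^j$. Different symbols spell
different words.
\end{lem}

\pf The first claim follows by induction on the steps. The only point to check is
a step $aa$ for which $i$ is inside a run of $a$'s. Since $i$ survives, an even
number of tokens of the run precede it, so the pairing restarts at $i$.

Since $\rho_n>0$, the first claim shows that the isolated word spelled by
$\alpha_n$ becomes a single token exactly at step $n$. Hence the word determines
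$n$. \eop

\begin{lem}[Frequencies]\label{freq}
The sequence $f_n$ is nonincreasing and $f_n\le2/n$. Moreover
$\Zb_N^\nu\ge c\log N$, with $c=c(\sigma)>0$.
\end{lem}

\pf A pair containing $\alpha_n$ has frequency at most $\rho_n\le f_n$ after step
$n$, and the other pairs have not become more frequent. So $f_{n+1}\le f_n$, and
$nf_n/2\le\sum_k\rho_k\le1$.

By Lemma \ref{restr}, at most $(2\sigma)^B$ pairs spell $B$ letters or fewer. The
cuts flanked by longer pairs have density at most $2/B$. Thus
$1/\Zb_N^\nu\le(2\sigma)^Bf_{N+1}+2/B$, and we take
$B=\log N/(2\log2\sigma)$. (This is the usual count for Re-Pair \cite{nr,gan}.)
\eop

We call $\tau_n=\log(1/f_n)$ the {\it time} of step $n$. The same clock is used in
the renormalization group approach of \cite{ac}. Let $k(s)$ be the number of
steps with $\tau_n<s$. After $k(s)$ steps all frequencies are at most $e^{-s}$.

For $k<n$, undo in $a_n$ and in $b_n$ all the steps later than $k$. Let
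$\pi_k(n)$ be the pair formed by the last symbol of the first expansion and the
first symbol of the second. In any sequence, a cut deleted at step $n$ is flanked
by $\pi_k(n)$ after $k$ steps. Define
\[
F(s,B)=\{n:\ s\le\tau_n\le s+B,\ \ \pi_{k(s)}(n)\text{ spells at most $B$
letters}\}.
\]
The symbol $\alpha_n$ of a step in $F(s,B)$ may be very long. Nevertheless there
are few such steps, whatever the value of $s$.

\begin{lem}[Counting of the steps]\label{few}
For $s\ge0$ and $B\ge1$ we have $|F(s,B)|\le(12\sigma)^B$.
\end{lem}

\pf Fix a pair $\pi$. For the steps $n\in F(s,B)$ with $\pi_{k(s)}(n)=\pi$, the
events ``step $n$ deletes the cut $0$'' are disjoint, and each has probability at
least $e^{-s-B}/2$. They all imply that $\pi$ flanks $0$ after $k(s)$ steps, which
has probability at most $e^{-s}$. So there are at most $2e^B$ such steps. Finally
$2e^B(2\sigma)^B\le(12\sigma)^B$. \eop

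We can now outline the main argument. A $\mu$-typical word of length $m$ occurs
under $\nu$ with probability $e^{-O(m)}$. By time $O(m)$, therefore, some context
must have destroyed all the pairs that the word shows under $\mu$. The influence
of this context crosses the word token by token, along a chain of increasing
steps. If the tokens are short the chain has many links, and most links take
little time. Links that create long symbols then give, by Lemma \ref{few}, very
short descriptions of long subwords, which positive entropy forbids. Links that
create short symbols exhibit many subwords in sorted order, and this has to be
paid for with excess entropy.

\section{Propagation of the context}\label{sec:front}

Berglund and van der Merwe observed that a change of context advances by at most
one token for each substitution (\cite{bm}, Theorem 2, for the right context; for
the left context see \cite{nid}). We need a two-sided version that keeps track of
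the steps involved.

\begin{lem}[Two chains]\label{chains}
Let $x_1^m=y_1^m$. Suppose that after $N$ steps no two consecutive tokens of $x$
inside $[1,m]$ are also tokens of $y$, at the same places. Then there are integers
$0=c_0<c_1<\dots<c_p\le m$ and steps $n_1<\dots<n_p\le N$, with $p\ge0$, such that:
\begin{itemize}
\item[(i)] step $n_j$ deletes the cut $c_{j-1}$ in $x$ or in $y$;
\item[(ii)] just before step $n_j$, the {\rm piece} $(c_{j-1},c_j]$ is a run of
one or more equal tokens, both in $x$ and in $y$.
\end{itemize}
There is a second chain with the mirror properties, which starts at $m$ and moves
to the left. The pieces of the two chains cover $[1,m]$, except for at most one
token of $x$ after $N$ steps.
\end{lem}

\pf We maintain an interval $(l,r]$ whose ends are cuts of both $x$ and $y$,
starting from $(0,m]$. By Lemma \ref{restr} the two sequences have the same tokens
in it. If step $n$ deletes $l$ in $x$ or in $y$, the first token of the interval is
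$b_n$. We then remove the maximal run of tokens $b_n$ at the start of the
interval, and make it a piece of the first chain. At the same time, if step $n$
deletes $r$, we remove the maximal run of tokens $a_n$ at the end, and make it a
piece of the second chain.

If nothing is left we stop. Otherwise a new left end is flanked by $b_nu$ with
$u\ne b_n$, and a new right end by $ua_n$ with $u\ne a_n$. Step $n$ does not delete
these cuts, so we can continue. An interval that remains after step $N$ consists
of common tokens, hence of only one. \eop

\section{The divergence}\label{sec:div}

We can now state the main result.

\begin{theo}[Divergence for the second source]\label{main}
Let $\mu,\nu$ be sources with $h(\mu)>0$ and $d(\mu\|\nu)<\infty$, and use the
standard strategy for $\nu$. Then
\[
\lim_{N\to\infty}\Zb_N^\mu=\infty .
\]
For every $\eta\in(0,1)$ there is $C$ such that, for all integers $N,\ell\ge1$,
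\begin{equation}\label{law}
\mu\{\Lambda_N\le\ell\}\ge\eta\quad\Longrightarrow\quad
\log N\le C\,\ell^3e^{CE(\ell)} .
\end{equation}
In particular:
\begin{itemize}
\item[(a)] $\Lambda_N/\log\log N\to\infty$ in $\mu$-probability;
\item[(b)] if $E(\ell)=O(\ell^\beta)$ with $0<\beta<1$, then
$\Lambda_N\ge c(\log\log N)^{1/\beta}$ with $\mu$-probability at least $1-\eta$;
\item[(c)] if $E$ is bounded, then $\Lambda_N\ge c(\log N)^{1/3}$ with
$\mu$-probability at least $1-\eta$.
\end{itemize}
In (b) and (c), $N\ge3$ and $c=c(\mu,\nu,\eta)>0$.
\end{theo}

We derive it from a statement that uses information on $\nu$ at a single word
length.

\begin{prop}\label{core}
Let $h(\mu)>0$, $\eta\in(0,1)$ and $\chi\ge1$. There is $C=C(\mu,\eta,\chi)$ with
the following property. If $\nu$ and the positive integers $m,\ell,N$ satisfy
\begin{equation}\label{hyp}
\mu\{\nu(x_1^m)\ge e^{-\chi m}\}\ge1-\frac\eta4,\qquad
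N\ge2e^{(\chi+1)m},\qquad \mu\{\Lambda_N\le\ell\}\ge\eta,
\end{equation}
then $m\le C\ell^3e^{CE(\ell)}$.
\end{prop}

\pf Write $h=h(\mu)$. Choose an integer $J$ and define $\delta$, $L$, $B$ by
\[
\frac{98(\chi+1)}{\eta J}\le\frac h{16\log(12\sigma)},\qquad
\delta=\frac\eta{16(J+4)},\qquad L=\Gamma\ell,\qquad
B=\frac{hL}{8\log(12\sigma)} .
\]
Here $\Gamma$ is a large integer depending only on $\mu,\eta,\chi$; in particular
$B\ge2$ and $\delta L\ge6\ell$. The constants $C_1,C_2$ below depend only on
$\eta$ and $\chi$.

Put $t=(\chi+1)m$ and $N_0=k(t)$. By Lemma \ref{freq}, $N_0<2e^t\le N$. Call a
letter of $x$ {\it short} if its token after $N_0$ steps has length at most $\ell$.
Each letter is short with $\mu$-probability at least $\eta$.

We may assume $m\ge3L$. Let $K=\lfloor m/(3L)\rfloor$, so that $m\le6LK$. Divide
$[1,3LK]$ into $K$ {\it blocks}, each made of three {\it cells} of length $L$.

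\medskip\noindent{\it Step 1: good blocks.} A block is {\it good} if
\begin{itemize}
\item[(G1)] its middle cell has at least $\eta L/8$ short letters;
\item[(G2)] the word in each outer cell has $\mu$-probability at most $e^{-hL/2}$;
\item[(G3)] the middle cell has no subword of length at least $\delta L$ with a
period at most $\ell$.
\end{itemize}
Condition (G1) has probability at least $7\eta/8$. By the entropy theorem,
$\varepsilon(k)=\mu\{\mu(x_1^k)>e^{-hk/2}\}$ tends to $0$, and (G2) fails with
probability at most $2\varepsilon(L)$.

For (G3), mark in the middle cell consecutive segments of length
$u=\lfloor\delta L/2\rfloor\ge\delta\Gamma\ell/3$. There are at most $3/\delta$ of
them. If (G3) fails, one of them carries one of the at most $2\sigma^\ell$ words of
length $u$ with a period at most $\ell$. The probability of this is at most
$(3/\delta)(\varepsilon(u)+2\sigma^\ell e^{-hu/2})$.

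For $\Gamma$ large, uniformly in $\ell$, a block is therefore good with probability
at least $3\eta/4$. So at least $\eta K/4$ blocks are good with probability at
least $\eta/2$. By (\ref{hyp}), the event
\[
\Omega=\{\text{at least $\eta K/4$ blocks are good, and }
\nu(x_1^m)\ge e^{-\chi m}\}
\]
has $\mu(\Omega)\ge\eta/4$.

\medskip\noindent{\it Step 2: a chain crosses many good blocks.} Fix
$x\in\Omega$. After $N_0$ steps, $x$ has fewer than $m$ pairs of consecutive tokens
inside $[1,m]$. Each of them is found at its place with $\nu$-probability at most
$e^{-t}$. Since $me^{-t}<e^{-\chi m}\le\nu(x_1^m)$, some $y$ with $y_1^m=x_1^m$
shows none of them. We apply Lemma \ref{chains} to $x$, $y$ and $N_0$.

A piece that contains a short letter is a run of tokens of length at most $\ell$.
By (G3) it meets the middle cell of a good block in fewer than $\delta L$ letters.
The token left uncovered has at most $\ell\le\delta L$ short letters. By (G1), the
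cell then meets at least $\eta/(8\delta)-1=2J+7$ pieces. So it contains $J+1$
consecutive pieces of one of the chains.

The same chain does this in at least $\eta K/8$ good blocks. We write the next
step for the first chain; for the second the orders are reversed.

\medskip\noindent{\it Step 3: a step of $F(s,B)$ in each of many blocks.} In each
of these blocks fix $J+1$ consecutive pieces in the middle cell. Let $\Delta$ be
the difference between the times of the last and of the first of their steps. The
sum of the $\Delta$'s is at most $t\le6(\chi+1)LK$. Hence
$\Delta\le96(\chi+1)L/\eta$ in at least $\eta K/16$ blocks.

In such a block, the $J$ quantities
\[
(\tau_{n_{j+1}}-\tau_{n_j})+(c_{j+1}-c_{j-1})
\]
attached to two consecutive fixed pieces add up to at most
$\Delta+2L\le98(\chi+1)L/\eta$. By the choice of $J$, one of them is at most
$B/2\le B-1$. For that $j$ put
\[
s=\lfloor\tau_{n_j}\rfloor,\qquad n=n_{j+1}.
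\]
Then $s\le\tau_n\le s+B$. Since $k(s)<n_j$, the points $c_{j-1},c_j,c_{j+1}$ are
cuts of both $x$ and $y$ after $k(s)$ steps. Step $n$ deletes $c_j$ in one of the
two sequences, so $\pi_{k(s)}(n)$ spells at most $c_{j+1}-c_{j-1}\le B$ letters.
Thus $n\in F(s,B)$.

From one block to the next, $n$ increases strictly and $s\in[0,t]$ does not
decrease. The token $\alpha_n$ created across $c_j$ either lies inside the block or
covers an outer cell. Recall that $x$ and $y$ have the same letters in the block.
Put $K'=\lceil\eta K/32\rceil$. We have shown that, for $x\in\Omega$, the word
$x_1^{3LK}$ belongs to one of the following two sets.
\begin{itemize}
\item[$U$:] There are $K'$ blocks and a strictly monotone sequence of steps $n$,
one for each block, such that each block contains the word spelled by its
$\alpha_n$.
\item[$V$:] There are $K'$ blocks and a monotone sequence of integers
$s\in[0,t]$, one for each block, with the following property. In each block, the
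word in some outer cell has $\mu$-probability at most $e^{-hL/2}$, and it is the
word written there by some $\alpha_n$, $n\in F(s,B)$, placed with the junction of
$a_n$ and $b_n$ inside the middle cell.
\end{itemize}
Therefore $\mu(U)+\mu(V)\ge\eta/4$.

\medskip\noindent{\it Step 4: comparison with independent blocks.} Let $Q$ be the
law of $K$ independent blocks, each distributed according to $\mu$. The divergence
from $Q$ of the law of $x_1^{3LK}$ is $KH_{3L}-H_{3LK}\le KE(3L)$. By
(\ref{entineq}), for every set $W$ of words,
\begin{equation}\label{transfer}
\mu(W)\log\frac1{Q(W)}\le K\,(E(3L)+1).
\end{equation}

To bound $Q(V)$ we choose the direction, the blocks and the sequence $s$, and then
in each block the step, the junction and the outer cell. These choices determine
the word in that cell. By Lemma \ref{few},
\[
Q(V)\le2^{K+1}\binom{\lfloor t\rfloor+K'}{K'}
\Big((12\sigma)^B\,2L\,e^{-hL/2}\Big)^{K'}
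\le\big(C_1L^2e^{-3hL/8}\big)^{K'} .
\]
We used $(12\sigma)^B=e^{hL/8}$, the bound $(e(1+t/K'))^{K'}$ for the binomial
coefficient, and $t/K'\le192(\chi+1)L/\eta$. For $\Gamma$ large,
$Q(V)\le e^{-hLK'/4}$. Since $E(3L)=o(L)$, (\ref{transfer}) then gives
\[
\mu(V)\le\frac{128\,(E(3L)+1)}{\eta hL}\le\frac\eta8 .
\]
Hence $\mu(U)\ge\eta/8$.

Let $p_n$ be the probability that a block contains the word spelled by $\alpha_n$.
These words are distinct and a block has at most $9L^2$ subwords, so
$\sum_np_n\le9L^2$. As in the first moment bound for increasing subsequences
\cite{ham},
\[
Q(U)\le2^{K+1}\sum_{n_1<\dots<n_{K'}}p_{n_1}\cdots p_{n_{K'}}
\le2^{K+1}\frac{(9L^2)^{K'}}{K'!}\le\Big(\frac{C_2L^2}K\Big)^{K'} .
\]
Now (\ref{transfer}) gives $\log\big(K/(C_2L^2)\big)\le256\,\eta^{-2}(E(3L)+1)$.
The claim follows from $m\le6LK$, $L=\Gamma\ell$ and $E(3L)\le3\Gamma E(\ell)$.
\eop

\noindent{\it Proof of Theorem \ref{main}.} The sum in (\ref{cross}) is
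nondecreasing in $m$, so it is at most $\chi_0m$ for some $\chi_0\ge1$ and all $m$.
By Markov's inequality, the first condition in (\ref{hyp}) holds for all $m$ with
$\chi=4\chi_0/\eta$. Proposition \ref{core} with
$m=\lfloor\log(N/2)/(\chi+1)\rfloor$ gives (\ref{law}); the finitely many $N$ with
$m<1$ are absorbed in the constant.

For fixed $M$ and $\ell=\lceil M\log\log N\rceil$, the right side of (\ref{law}) is
$(\log N)^{o(1)}$. This proves (a), and then $\Zb_N^\mu\to\infty$ by (\ref{Zdef}).
Claims (b) and (c) follow by solving (\ref{law}) for $\ell$. \eop

The divergence also holds when the pairs are chosen on a finite sample, with no
upper restriction on the number of steps.

\begin{cor}[Finite samples]
Let $h(\mu)>0$ and $d(\mu\|\nu)<\infty$. For $\nu$-almost every $y$ the following
holds. If $N(T)$ steps of the standard strategy are performed on $y_1^T$ and
$N(T)\to\infty$, then the factor by which they compress $\mu$ diverges as
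$T\to\infty$.
\end{cor}

\pf Read $\nu$-probabilities as numbers of occurrences in $y_1^T$ divided by $T$,
and treat the ends of the sample as cuts that are never deleted. The proof of
Proposition \ref{core}, and of the facts that it uses, is unchanged. Given $\eta$
and $\ell$, take $\chi=4\chi_0/\eta+1$ and fix $m>C\ell^3e^{CE(\ell)}$. By the
ergodic theorem, the first two conditions in (\ref{hyp}) hold for large $T$. So the
third fails, and we conclude by (\ref{Zdef}). \eop

\section{The examples}\label{sec:ex}

We first show that neither hypothesis of Theorem \ref{main} can be dropped.

\begin{theo}[No compression]\label{none}
In each of the following cases there is a source $\nu$ whose standard strategy
gives $\Zb_N^\mu=1$ for all $N$:
\begin{itemize}
\item[(a)] $\mu$ is concentrated on $\cdots111\cdots$, $\nu$ is a Markov chain with
five states, and $d(\mu\|\nu)=\log(5/2)$;
\item[(b)] $\mu$ is the fair coin on $\{0,1\}$, $\nu$ has four letters, and
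$\nu(w)\ge c\,2^{-10|w|^2}$ for all binary words $w$, with $c>0$.
\end{itemize}
\end{theo}

\noindent{\it Proof of (a).} We make one symbol absorb a run letter by letter. A
strategy of this kind is imposed by hand in section 5 of \cite{bcg}; here the
standard strategy selects it.

From the states $0$ and $1$ the chain goes to $1$ with probability $p=2/5$, and to
each of $2,3,4$ with probability $1/5$. From $2,3,4$ it goes to $0$. A realization
is made of independent words $01^kr$, where $k\ge j$ with probability $p^j$, and
$r$ is uniform in $\{2,3,4\}$ and independent of $k$.

We claim that at every moment there is a symbol $z_j$, spelling $01^j$ for some
$j\ge0$, with this property. In every word with $k>j$ the part $01^k$ is parsed as
$z_j$ followed by $k-j$ tokens $1$, and there are no other tokens $1$. Initially
$j=0$. The only pairs whose substitution can affect the property are
\[
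z_j1,\qquad 11,\qquad 1v,\qquad uz_j,
\]
where $v$ begins, and $u$ ends, with a letter in $\{2,3,4\}$. Per word, the first
has frequency $p^{j+1}$. The frequencies of the others are at most
\[
\frac{p^{j+2}}{1-p}=\frac23\,p^{j+1},\qquad \frac13\,p^{j+1},\qquad
\frac13\,p^j=\frac56\,p^{j+1}.
\]
So only the first can be chosen, and it turns $j$ into $j+1$. In particular $11$ is
never substituted. \eop

\noindent{\it Remark.} Keep this $\nu$, and let $\mu$ be made of independent words
$01^kr$ where $k$ has an arbitrary law with finite mean. The hypotheses of Theorem
\ref{main} hold. Since $j\le N$, we have
$1/\Zb_N^\mu\ge\mathbb E(k-N)^+/\mathbb E(k+2)$. Thus $\Zb_N^\mu$ can diverge
arbitrarily slowly. This is why the rates in Theorem \ref{main} are stated for
$\Lambda_N$.

\medskip
For the other examples we need a way to impose a list of substitutions on the
standard strategy. A {\it plan} is a sequence of substitutions of distinct pairs,
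divided into {\it stages} $i=0,1,\dots$ of $P_i\ge1$ substitutions each. Stage $i$
has a finite set of words, its {\it probes}. They are the $P_i$ words spelled by
its new symbols ({\it basic} probes), and possibly others ({\it extra} probes).
Apply the plan to a $\mu$-typical sequence $x$ and to the powers of the probes, and
assume the following.
\begin{itemize}
\item[(A)] No cut between two copies of a probe is ever deleted. If $ab\to\alpha$
is in stage $i$, then $a\ne b$, the pair $ba$ is not in stage $i$, and the basic
probe of $\alpha$ is parsed as $ab$ when stage $i$ begins.
\item[(B)] For each new symbol $\alpha$, the pair $\alpha\alpha$ appears only in the
powers of the basic probe of $\alpha$.
\item[(C)] At the end of stage $i$, no symbol present in an extra probe of stage
$i$ is present in $x$ or in a probe of a later stage.
\end{itemize}

Let $R_i=16P_i$. Give to the $p$-th basic probe of stage $i$ the weight
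$c(\gamma)=\theta_i(2-p/P_i)$, where $\theta_i>0$, and give positive weights to the
extra probes. Let $\zeta_i$ be the sum of $c(\gamma)|\gamma|$ over the extra probes
of stage $i$ and all the probes of later stages. We require
\begin{equation}\label{margin}
2\zeta_i<\theta_i/R_i\qquad\text{for all }i .
\end{equation}

The {\it segment} of a probe $\gamma$ of stage $i$ is $\gamma^{R_i}$. Draw segments
independently, with probabilities proportional to $c(\gamma)/R_i$, and separate
them with a new letter $\star$. The mean length is finite, so this process has a
stationary version $\nu$. It is a tower over a nontrivial i.i.d.\ process, hence it
is ergodic and, by Abramov's formula, $h(\nu)>0$. The copies of $\gamma$ have
density $\kappa c(\gamma)$, for a constant $\kappa>0$.

\begin{lem}[Forcing a plan]\label{force}
Assume (A), (B), (C) and (\ref{margin}). The standard strategy for $\nu$ performs
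the plan in order, interleaved with substitutions that do not change $x$. If stage
$i$ begins at step $N_i$, then $f_{N_i}\le6\kappa\theta_i$. Just before that step,
the segments of the stages $\ge i$ are parsed as the plan parses them, and the
symbols present in $x$ occur in the $\nu$-text only in those segments.
\end{lem}

\pf We divide the process into consecutive rounds. Round $i$ ends when all the
substitutions of stage $i$ have been made, together with the substitution of
$\alpha\alpha$ for each of its new symbols $\alpha$. During round $i$, the
{\it open} segments are those of later stages, the extra segments of stage $i$, and
the basic segments of stage $i$ whose pair $\alpha\alpha$ has not been substituted.
A symbol is {\it protected} if it is present in $x$ or in an open segment.

We prove by induction the following invariant. The ends of the open segments are
cuts. The open segments and $x$ are parsed as the executed part of the plan parses
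them. In the $\nu$-text, protected symbols occur only in open segments.

The invariant holds initially, and three kinds of step preserve it:
\begin{itemize}
\item[(1)] the next planned substitution of stage $i$, which acts only inside open
segments;
\item[(2)] the substitution of $\alpha\alpha$, for a symbol $\alpha$ created in stage
$i$; by (B) it acts only on the segments of $\alpha$, and since $R_i$ is even it
leaves in them only a new unprotected symbol;
\item[(3)] the substitution of a pair with no protected symbol.
\end{itemize}
By (C), it is also preserved when the extra segments cease to be open at the end of
the round.

It remains to show that no other pair $\pi$ can be chosen. We measure frequencies in
units of $\kappa$. The pair $\pi$ contains a protected symbol, so it occurs only
inside open segments or at their ends. The ends of the basic segments of stage $i$
contribute at most $4\theta_iP_i/R_i=\theta_i/4$. The other open segments, ends
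included, contribute at most $2\zeta_i<\theta_i/R_i$.

If $\pi$ does not occur inside an open basic segment of stage $i$, its frequency is
thus less than $\theta_i/2$. But a step of kind (1) or (2) is available, and its
non-overlapping occurrences have frequency at least $\theta_i/2$.

Otherwise, $\pi$ is $ab$ or $ba$ for a substitution $ab\to\alpha$ of stage $i$ not yet
made. By (A) this substitution is unique. Neither symbol contains $\star$, so $\pi$
does not occur at the ends of open segments. Let $c$ be the weight of the probe of
the next planned substitution. If $\pi$ belongs to a later probe, its frequency in
the segments of that probe is at most $c-\theta_i/P_i$. If $\pi$ is the reverse of
the next planned pair, this frequency is $c(1-1/R_i)\le c-\theta_i/R_i$. In both
cases the total frequency of $\pi$ is less than $c$, while that of the next planned
pair is at least $c$.

During round $i$ we have $f_n\ge\kappa\theta_i/2$, so the round ends by Lemma
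\ref{freq}. Finally
$f_{N_i}\le2\rho_{N_i}\le2\kappa(2\theta_i+2\zeta_i)\le6\kappa\theta_i$. \eop

\noindent{\it Proof of Theorem \ref{none}(b).} Use the letters $0,1,\#$. Stage $i$
joins the symbol spelling $\#w$ to a following letter $a$, for all $w\in\{0,1\}^i$
and $a\in\{0,1\}$. There are no extra probes, and (A), (B), (C) are immediate. Take
$\theta_i=2^{-10(i+1)^2}$. Then $R_i=2^{i+5}$ and
$\zeta_i\le\sum_{j>i}2^{j+2}(j+2)\theta_j$, which gives (\ref{margin}). The plan
does not act on binary sequences. A binary word $w$ occurs in the probe $\#w$, so
$\nu(w)\ge\kappa\theta_{|w|-1}$. \eop

We now show that the rates (a) and (b) of Theorem \ref{main} are optimal.

\begin{theo}[Optimality of the rates]\label{sharp}
In each of the following cases there are sources $\mu,\nu$ on a finite alphabet,
with $h(\mu)>0$ and $0<d(\mu\|\nu)<\infty$, for which the standard strategy for $\nu$
has the stated property.
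\begin{itemize}
\item[(a)] Given any $\varphi(N)\to\infty$: for infinitely many $N$,
$\Lambda_N\le\varphi(N)\log\log N$ $\mu$-a.s.
\item[(b)] Given any $\beta\in(0,1)$: $E(\ell)=O(\ell^\beta)$ and, for all large $N$,
$\Lambda_N\le C(\log\log N)^{1/\beta}$ $\mu$-a.s.
\end{itemize}
The same bounds hold for $\Zb_N^\mu$. For these sources (\ref{cross}) is a limit,
and yet
\begin{equation}\label{fail}
\liminf_{N\to\infty}\frac{h_1(\mu_N\|\nu_N)}{\Zb_N^\mu}=h(\mu)<h(\mu\|\nu).
\end{equation}
\end{theo}

The idea is to let each token of $\mu$ encode its position modulo a very large
period. Tokens are then paired in order of position. A stretch of text that begins
at an odd position is paired out of phase along its whole length, and $\nu$ shows
the long words of $\mu$ in this way.

\medskip
\pf {\it Step 1: the source $\mu$.} Let $q_0,q_1,\dots\ge4$ be powers of two with
$\sum_j2^{-j}\log q_j<\infty$, to be chosen later. For $i\ge0$ put
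\[
r_{-2}=64,\quad r_{-1}=128,\quad r_0=256,\quad r_{i+1}=q_ir_i,\quad
k_i=\frac{r_i}{2^i},\quad \xi_i=\sum_{j\ge i}2^{i-j-1}\log q_j .
\]
Then $k_i\to\infty$, while $\xi_i$ and $\log r_i$ are $o(2^i)$. Choose a power of two
$M_0$ with $h:=\log M_0-\xi_0>0$, and let $M_{i+1}=M_i^2/q_i$. Then
$\log M_i=2^ih+\xi_i$, so each $M_i$ is a positive integer.

We define {\it $i$-words}. They have length $2^i$ and form $k_i$ disjoint classes of
$M_i$ words each, indexed by $\Z/k_i\Z$. The $0$-words are $k_0M_0$ letters. The
$(i+1)$-words are the concatenations of two $i$-words of classes $2j$ and $2j+1$. For
each even class $2j$, we share these $M_i^2$ words equally among the $q_i$ classes
$j'\in\Z/k_{i+1}\Z$ with $2j'\equiv2j \pmod{k_i}$.

An {\it $i$-string} is a concatenation of $i$-words of consecutive classes. Every
$(i+1)$-string is an $i$-string. Let $X$ be the subshift of the sequences that are
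$i$-strings for all $i$. By induction, their decompositions into $i$-words are unique.
We give the {\it phase} $2^ij\bmod r_i$ to the cut that precedes an $i$-word of class
$j$. The phases at different levels are consistent.

Let $2^{i-1}<\ell\le2^i$. A window of length $\ell$ in $X$ is a union of $l$-words with
$l\le i$, at most two for each $l$. Their classes are determined by the phase of the
window modulo $r_i$. So $X$ has at most $r_i\exp(h\ell+2\sum_{l\le i}\xi_l)$ words of
length $\ell$. On the other hand every $i$-word is half of an $(i+1)$-word, so by
compactness it occurs in $X$. Hence $X$ has topological entropy $h$. Let $\mu$ be an
ergodic measure of maximal entropy on $X$, which exists for every subshift
\cite{walters}. Then $h(\mu)=h$ and
\begin{equation}\label{Ebound}
E(\ell)\le\log r_i+2\sum_{l\le i}\xi_l .
\end{equation}

\noindent{\it Step 2: the plan.} Stage $i$ consists of the $P_i=k_iM_i^2$ pairs of
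$i$-words of classes $j,j+1$. They are ordered by
$j=s_i,s_i+1,\dots,s_i+k_i-1$, where $s_i=r_{i-1}/2^{i+1}$ is even. An
{\it $i$-seam} is a cut that precedes class $s_i$, that is, a cut of phase
$r_{i-1}/2\bmod r_i$. For even $j$ the new symbols are the $(i+1)$-words. For odd $j$
we call them {\it odd} symbols; the plan never uses them again.

In any concatenation of $(i+1)$-words, parsed into $i$-words, stage $i$ produces
exactly these $(i+1)$-words. Indeed, when the turn of an odd $j$ comes, all the tokens
of class $j$ have been absorbed. By induction, any concatenation of $i$-words is parsed
into those $i$-words when stage $i$ begins.

Put $m_i=r_{i-2}/8$, so that $m_i\ge8\cdot2^i$ and $m_{i+1}\ge2m_i$. The extra probes
of stage $i$ are the $i$-strings longer than $m_i$ that begin with an odd class, end
with an even class, and contain no $i$-seam. Their length is less than $r_i$. Stage $i$
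parses each of them entirely into odd symbols, at least two and all different. This
gives (C).

At the junction of two copies of a probe of stage $i$, the classes of the two
$i$-words are not of the form $j,j+1$. After stage $i$, a power of the probe contains
only odd symbols, or only copies of one $(i+1)$-word, and the plan no longer acts on
it. This gives (A). Adjacent $l$-words, in $x$ or in a power of a probe of stage
$\ge l$, have classes of opposite parity. Together with the description of the extra
probes, this gives (B).

For a large constant $\chi>h$, let $\theta_i=e^{-\chi m_i/2}$, and give each extra
probe the weight $e^{-\chi|\gamma|}$. There are at most $(k_0M_0)^m$ words of length
$m$, and $P_i\le(k_0M_0)^{m_i/4}$. If $\chi$ is large, the sum of $c(\gamma)|\gamma|$
in stage $i$ is therefore at most $e^{-0.9\chi m_i}$ over the extra probes and at most
$e^{-0.45\chi m_i}$ over the basic ones. Hence $\zeta_i\le5e^{-0.9\chi m_i}$, while
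$\theta_i/R_i\ge e^{-0.6\chi m_i}$. So (\ref{margin}) holds, and Lemma \ref{force}
applies to the resulting source $\nu$. Note that $c(\gamma)\le e^{-\chi|\gamma|}$ for
the basic probes too.

\medskip\noindent{\it Step 3: the cross entropy is $\chi$.} Consider an occurrence in
$X$ of a word $w$ of length $m$, with $r_{i-1}/8<m\le r_i/8$. For $l=i$ and $l=i+1$,
extend it to the shortest $l$-string that begins with an odd class and ends with an
even class. Both extensions lie in an interval of length $m+2^{i+3}<r_i/4$. An
$i$-seam and an $(i+1)$-seam are at distance at least $r_i/4$, so one of the extensions
has no seam of its own level. As $m>m_{i+1}$, it is an extra probe. Since $2^i=o(m)$,
\[
\nu(w)\ge\kappa e^{-\chi(m+2^{i+3})}=e^{-\chi m-o(m)} .
\]

For the opposite bound, fix $\varepsilon\in(0,1)$. Let $W_m$ be the set of the words of
length $m$ without $\star$ that have no period $\le(1-\varepsilon)m$. The theorem on
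return times, applied to the prefix of length $\lfloor\varepsilon m\rfloor$, gives
$\mu(W_m)\to1$. In the $\nu$-text, a word of $W_m$ can only occur in the segment of a
probe longer than $(1-\varepsilon)m$.

A probe of length $m'$ belongs to a stage with $2^i\le m'\le r_i$, and that stage has at
most $k_iM_i^{m'/2^i}$ probes of this length. So there are at most $e^{hm'+o(m')}$
probes of length $m'$, and
\[
\nu(W_m)\le e^{-(\chi-h)(1-\varepsilon)m+o(m)} .
\]
By (\ref{entineq}), the divergence between the $m$-marginals is at least
$(\chi-h)(1-\varepsilon)m-o(m)$. As $\varepsilon$ is arbitrary, (\ref{cross}) is a limit
and equals $\chi$.

\medskip\noindent{\it Step 4: the length of the tokens.} If $N_i\le N<N_{i+1}$, then
$\Lambda_N\le2^{i+1}$ $\mu$-a.s., and so $\Zb_N^\mu\le2^{i+1}$. There are
$(\sigma+N)^2$ pairs, and (\ref{scaling}) gives $\Zb_N^\nu h(\nu)\le\log(\sigma+N)$.
Thus
\[
\frac{h(\nu)}{(\sigma+N)^2\log(\sigma+N)}\le f_{N+1}\le6\kappa e^{-\chi m_i/2}.
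\]
For large $i$ it follows that
\begin{equation}\label{loglog}
\log\log N\ge\log r_{i-2}-O(1)\ge\log q_{i-3}-O(1).
\end{equation}

For (b), take $\log_2q_j=\lceil2^{\beta j}\rceil+1$. Then $\xi_i$ and $\log r_i$ are
$O(2^{\beta i})$, so $E(\ell)=O(\ell^\beta)$ by (\ref{Ebound}). The bound on
$\Lambda_N$ follows from (\ref{loglog}).

For (a), choose positive integers $j_1<j_2<\cdots$ such that $\varphi(N)\ge k^3$ for
$N\ge j_k$. Take $\log_2q_{j_k}=\lceil2^{j_k}/k^2\rceil+1$, and $q_j=4$ for the other
$j$. At $N=N_{j_k+3}$, (\ref{loglog}) gives
$\Lambda_N\le2^{j_k+4}=O(k^2\log\log N)$. This is at most $\varphi(N)\log\log N$ for
large $k$.

\medskip\noindent{\it Step 5: the estimate of the cross entropy.} Let $N=N_i-1$. Then
$x$ is parsed into $i$-words and $\Zb_N^\mu=2^i$. An $i$-word $u$ belongs to $2M_i$
basic probes of stage $i$. By Lemma \ref{force}, a token $u$ of $x$ has therefore
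density at most $\kappa(4M_i\theta_i+\zeta_i)\le5\kappa M_i\theta_i$ in the $\nu$-text.
Each pair $uv$ of $x$ is a basic probe, so its frequency is at least $\kappa\theta_i$.
Hence $\nu_N(v|u)\ge1/(5M_i)$ and
\[
h_1(\mu_N\|\nu_N)\le\log(5M_i)=(h+o(1))\,\Zb_N^\mu .
\]
For every $N$ we also have
$h_1(\mu_N\|\nu_N)\ge h_1(\mu_N)\ge h(\mu_N)=h\,\Zb_N^\mu$. This proves (\ref{fail}).
\eop

\section{Conclusions and remarks}

Finite relative entropy forces the divergence of $\Zb_N^\mu$ as soon as $\mu$ has
positive entropy. It does not force the two sources to be compressed at comparable
rates. By Lemma \ref{freq}, in Theorem \ref{sharp}(b) the ratio
$\Zb_N^\nu/\Zb_N^\mu$ is at least $(\log N)^{1-o(1)}$. In the language of
tokenization, the relative excess of tokens paid by a second source is not bounded in
terms of the two entropies and the relative entropy.

Theorem 5.1 of \cite{bccd} states that $h_1(\mu_N\|\nu_N)/\Zb_N^\mu$ converges to the
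cross entropy whenever $\Zb_N^\nu\to\infty$. By (\ref{fail}) this does not hold for all
ergodic sources, even with the standard strategy and with both factors diverging. Along
a subsequence the estimated relative entropy tends to zero, while the true value
$\chi-h$ can be as large as we like. The proof in \cite{bccd} ends by passing from the
convergence of finite marginals to the convergence of cross entropies, and this passage
needs an assumption on the sources. Our example does not concern Markov sources, which
are those of the experiments in \cite{bccd}.

Finally, we do not know the optimal rate when the excess entropy is bounded. We do not
claim that the exponent $1/3$ in Theorem \ref{main}(c) is sharp. For two Markov sources
with positive transition probabilities it is natural to expect $\Lambda_N$ to be of
order $\log N$, and this remains open.

\end{document}
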